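\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{mydef}{Definition}
\newtheorem{mylem}{Lemma}
\newtheorem{mythm}{Theorem}
\newtheorem{mycor}{Corollary}
\newtheorem{mypro}{Problem}
\newtheorem{myrem}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The least number of transmissions in self-triggered control is uncomputable, even for a stable linear plant with convex constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether an algorithm can minimize the transmissions that a self-triggered controller needs to reach a target. We construct one controllable, contractive, single-input linear plant in discrete time, with inputs in $[0,1]$, a convex polytope as target and no obstacles, together with a constant $K$. Given a rational initial state, no algorithm can tell whether $K$ transmissions suffice or the target is unreachable. Even if a successful input sequence is supplied, no algorithm approximates the least number of transmissions within a constant factor. The dimension and $K$ are fixed but large, and the final time is free. It follows that suitable quantization parameters for symbolic self-triggered design cannot be found in computably bounded time. It also follows that point-to-point reachability of linear systems with a convex polytope of controls is undecidable. For a second plant, with eigenvalues on the unit circle and a subspace as target, undecidability persists under a fixed tolerance.
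\end{abstract}

\section{Introduction}
Self-triggered control saves communication in a networked control system by letting the controller choose both the next input and the time for which it is held \cite{heemels}. When the task is to reach a target while staying safe, the natural cost of a controller is the number of transmissions it uses. One would like a design method that finds a valid controller whenever there is one, and keeps this cost near its minimum.

Several methods are available for constrained plants. Some use reachable or invariant sets and assume convex constraints \cite{brunner}, while others rely on incremental stability \cite{plans}. Hashimoto, Saoud, Kishida, Ushio and Dimarogonas \cite{source} removed both assumptions by solving a reachability game on a symbolic model. Their controller is valid if the initial set lies in a winning region, which depends on the quantization parameters. They left open how to find such parameters efficiently. Symbolic methods are known to be complete under a robustness margin \cite{liu}, and to converge under suitable hypotheses as the grid is refined \cite{reissig}. These results do not say when to stop refining if no margin is known.

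In this paper, we show that no stopping rule exists, and that neither nonlinearity, non-convexity nor instability is needed for this. We construct a single controllable plant $x_{k+1}=Ax_k+bu_k$ with $\|A\|\le 1/2$ and $u_k\in[0,1]$, a single convex polytope $X_F$, and a constant $K$. Only the rational initial state varies, and the final time is free. We prove the following.
\begin{itemize}
\item No algorithm separates the initial states from which $K$ transmissions reach the interior of $X_F$ from those from which no input reaches $X_F$ (Theorem~\ref{main}).
\item On initial states that come with a successful input sequence, no algorithm approximates the least number of transmissions within any constant factor (Corollary~\ref{approx}).
\item No procedure finds suitable parameters for the method of \cite{source}, whenever they exist, within a computable time bound (Corollary~\ref{symbolic}).
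\end{itemize}
The dimension and $K$ are large, and we do not optimize them. For the contractive plant, the successful trajectories may have arbitrarily small clearance. Theorem~\ref{gap} gives a version with a fixed tolerance, for a plant with eigenvalues on the unit circle, a subspace as target and no bound on the state.

Our result is also related to work on the decidability of control problems, surveyed in \cite{blondel}. The closest is that of Fijalkow, Ouaknine, Pouly, Sousa-Pinto and Worrell \cite{fijalkow}. They proved that point-to-point reachability of linear systems is undecidable when the control set is a finite union of affine subspaces. For a convex polytope of controls, they proved hardness for the Positivity problem of linear recurrences, and decidability in a special case. They left the general convex case open, and Corollary~\ref{point} shows that it is undecidable. Encoding Diophantine equations in exponents of matrices goes back at least to \cite{bell} and is also used in \cite{fijalkow}. Linear programs over the moments of measures on the integers are classical as well \cite{prekopa}. The new difficulty is that convexity lets the controller average several candidate solutions. We overcome it with linear equations that force the input to decode an arbitrary tuple of integers from the final time, which cannot be averaged.

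\smallskip\noindent\textit{Notation.}
We write $\mathbb N$ for the non-negative integers and $\mathbb N_{a:b}$ for the integers in $[a,b]$. The Euclidean norm and its induced matrix norm are denoted by $\|\cdot\|$. A \emph{measure} is a finitely supported function $\mu:\mathbb Z\to[0,\infty)$, and its \emph{atoms} are the points of its support. We put $\mu[p]=\sum_t p(t)\mu(t)$, so that $\mu[1]$ is the mass of $\mu$. The unit mass at $w$ is $\delta_w$, and $\|\mu-\mu'\|_1=\sum_t|\mu(t)-\mu'(t)|$. Polytopes are convex and compact.

\section{Problem formulation}
\subsection{System description}
We consider the plant
\begin{equation}\label{plant}
x_{k+1}=Ax_k+bu_k,\qquad u_k\in U=[0,1],
\end{equation}
where $A\in\mathbb Q^{n\times n}$, $b\in\mathbb Q^n$, and the initial state $x_0\in\mathbb Q^n$ is known. We call the plant \emph{contractive} if $\|A\|\le1/2$. Our plants have $\|b\|=1$, so every trajectory of a contractive plant satisfies
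\begin{equation}\label{bounded}
\|x_k\|\le\|x_0\|+2.
\end{equation}

\subsection{Self-triggered strategy}
We use the communication model of \cite{source}. Let $k_0=0$. At time $k_\ell$ the controller receives $x_{k_\ell}$ and returns an input in $U$ and a hold length $m_\ell\ge1$. The plant applies this input until $k_{\ell+1}=k_\ell+m_\ell$. Each such exchange counts as one \emph{transmission}. An input sequence with at most $i$ nonzero entries can be produced with at most $2i+1$ transmissions.

\subsection{Problem statement}
Let $X_S$ be a safety set and $X_F\subseteq X_S$ a target set.

\begin{mydef}
The \emph{least number of transmissions} $N^*(x_0)$ is the smallest $N$ for which some choice of $N$ inputs and hold lengths gives $x_{k_N}\in X_F$ and $x_k\in X_S$ for all $k\le k_N$. If there is no such $N$, then $N^*(x_0)=\infty$.
\end{mydef}

Since the plant is deterministic, a feedback controller attains $N^*$: it assigns to each state the first input and hold length of an optimal sequence. We take $X_S=\mathbb R^n$. For a contractive plant, \eqref{bounded} shows that a sufficiently large cube gives the same value of $N^*(x_0)$.

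\begin{mypro}\label{problem}
Given $x_0$, decide whether $N^*(x_0)$ is finite. If it is, compute or approximate it.
\end{mypro}

\section{Constructing moment systems}
As a first step, we translate a Diophantine equation into linear equations in the moments of finitely many measures.

\subsection{Diophantine encoding}
Let $S\subset\mathbb N$ be the halting set, which is recursively enumerable and undecidable. By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{matiyasevich}, every recursively enumerable subset of $\mathbb Z$ is the projection of the integer zeros of an integer polynomial. We can therefore fix $P\in\mathbb Z[\xi_1,\dots,\xi_s]$ such that, for all $a\in\mathbb Z$,
\begin{equation}\label{dprm}
|a|\in S\iff P(a,\xi_2,\dots,\xi_s)=0\ \text{ for some }\xi_2,\dots,\xi_s\in\mathbb Z.
\end{equation}
For $z=(z_0,\dots,z_s)$, put
\begin{align}
\xi_j(z)&=z_{j-1}-z_j^3,\qquad j\in\mathbb N_{1:s},\notag\\
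F(z)&=P(\xi(z))\,\Big((z_s-\xi_1(z))^2+\sum_{j=2}^s\xi_j(z)^2\Big).\label{F}
\end{align}
The map $z\mapsto(\xi(z),z_s)$ is a bijection of $\mathbb Z^{s+1}$. The second factor of $F$ has exactly one zero for each value of $\xi_1$. This zero will later give a known but expensive way to reach the target.

Let $d=\deg F\ge1$ and $\Lambda=\{1\}\times(\mathbb N_{-d:d})^s$. We write $c=(c_0,\dots,c_s)$ for elements of $\Lambda$, and set $\kappa_j=\sum_{c\in\Lambda}c_j^2$. There are polynomials $F_c\in\mathbb Q[t]$ of degree at most $d$ such that
\begin{equation}\label{polar}
\sum_{c\in\Lambda}(c\cdot z)^2=\sum_{j=0}^s\kappa_jz_j^2,\qquad F(z)=\sum_{c\in\Lambda}F_c(c\cdot z).
\end{equation}
The first identity holds by the symmetry of $\Lambda$. For the second, let $i\le d$, and take a linear functional on forms of degree $i$ that annihilates $(c\cdot z)^i$ for all $c\in\Lambda$. Its value on $(c\cdot z)^i$ is a polynomial of degree at most $d$ in $c_1,\dots,c_s$ that vanishes on the grid. All coefficients of this polynomial vanish, so the functional is zero on every monomial. Hence the powers $(c\cdot z)^i$ span the forms of degree $i$.

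We also need a family of concentrated measures with polynomial moments. For $Z\in\mathbb N$, define $B_Z$ on $\mathbb N_{Z:3Z}$ by
\[
B_Z(Z+i)=Z\,4^{-Z}\binom{2Z}{i},\qquad i\in\mathbb N_{0:2Z}.
\]
This is $Z$ times a shifted binomial law with mean $2Z$. We use three standard properties.
\begin{enumerate}
\item[(B1)] $B_Z[t^i]=\beta_i(Z)$ for a polynomial $\beta_i\in\mathbb Q[t]$ of degree $i+1$. Indeed, the $l$-th factorial moment of the binomial law is $2^{-l}(2Z)(2Z-1)\cdots(2Z-l+1)$.
\item[(B2)] For each fixed $q$, $B_Z[(t-2Z)^{2q}]=O(Z^{q+1})$, by Khintchine's inequality.
\item[(B3)] If $Z$ is sufficiently large, then $B_Z(t)\ge1$ for all integers $t$ with $|t-2Z|\le\sqrt Z$. By the de Moivre--Laplace theorem, these values are of order $\sqrt Z$.
\end{enumerate}

\subsection{Moment systems and their solutions}
Put $\gamma=3^{-s-1}$ and define the integers
\[
h_s=d+3,\qquad q_j=3+3h_j/\gamma,\qquad h_{j-1}=2q_j+1\quad(j=s,\dots,1),\qquad H=h_0+2.
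\]
Note that $H>h_0>\dots>h_s$. Let $T_*$ be a positive integer, to be fixed in Lemma~\ref{sound}.

\begin{mydef}\label{moment}
Let $a\in\mathbb Z$ and $T\in\mathbb N$. The unknowns of the \emph{moment system} $\mathcal M(a,T)$ are measures $\tau$, $\mu_0,\dots,\mu_s$, $\sigma_1,\dots,\sigma_s$ and $\omega_c$ $(c\in\Lambda)$, all supported in $\mathbb N_{0:T}$. Its equations are:
\begin{enumerate}
\item[(M1)] $\tau[1]=T-T_*$;
\item[(M2)] $\mu_0[t^i]=(T/4)^i$ for $i=0,1,2$;
\item[(M3)] $\mu_j[1]=1$ and $\mu_j[(2t^3)^i]+\sigma_j[t^i]=\mu_{j-1}[\beta_i]$, for $j\in\mathbb N_{1:s}$ and $i\in\mathbb N_{0:2q_j}$;
\item[(M4)] $\omega_c[1]=1$ and $\omega_c[t]=\sum_jc_j\mu_j[t]$ for $c\in\Lambda$, and $\sum_c\omega_c[t^2]=\sum_j\kappa_j\mu_j[t^2]$;
\item[(M5)] $\sum_c\omega_c[F_c]=0$;
\item[(M6)] $\mu_0[t]-\mu_1[t^3]=a$.
\end{enumerate}
An \emph{approximate solution} satisfies each equation with an error of at most $\frac12(T+1)^{-H}$.
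\end{mydef}

The central equation is (M3). Suppose that $\mu_{j-1}=\delta_Z$. Since $\sigma_j$ is non-negative, (M3) confines $t^3$ under $\mu_j$ to a window of width about $Z^{1/2}$ around $Z$, apart from a very small tail. Consecutive cubes near $Z$ are about $Z^{2/3}$ apart, so $\mu_j$ is almost a single atom. On the other hand, the window is wide enough that the remainder $Z-t^3$ can be any prescribed integer when $Z$ is large. The next two lemmas make these statements precise.

\begin{mylem}\label{sound}
One can choose $T_*$, independently of $a$, so that the following holds. If $\mathcal M(a,T)$ has an approximate solution, then there is a vector $z$ of positive integers with $F(z)=0$, $\xi_1(z)=a$ and $T=4z_0$.
\end{mylem}

\begin{proof}
Since $\tau[1]\ge0$, (M1) gives $T\ge T_*$. The constants in $O(\cdot)$ below depend only on the fixed polynomials, and not on $a$ or $T_*$. We may therefore assume that $T$ is as large as these constants require.

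We use the following observation repeatedly. Let $\mu$ be supported in $\mathbb N_{0:T}$, with total mass $1+O(\epsilon)$ and mass $O(\epsilon)$ outside an integer $w=O(T)$. Then $\|\mu-\delta_w\|_1=O(\epsilon)$, and for each fixed polynomial $p$,
\begin{equation}\label{close}
\mu[p]=p(w)+O(\epsilon T^{\deg p}).
\end{equation}

By (M2), $\mu_0[(t-T/4)^2]=O(T^{2-H})=O(T^{-h_0})$ and $\mu_0[1]\ge1/2$. If $T/4$ were not an integer, the first quantity would be at least $1/32$. Thus $z_0=T/4$ is an integer. For $j\ge1$, let $z_j$ be a non-negative integer whose cube is nearest to $z_{j-1}$. Then $z_j=z_{j-1}^{1/3}+O(1)$, so $T^\gamma\le z_j\le T$ for all $j\le s$. We claim that
\begin{equation}\label{atoms}
\|\mu_j-\delta_{z_j}\|_1=O(T^{-h_j}),\qquad j\in\mathbb N_{0:s}.
\end{equation}
The case $j=0$ follows from the bound on $\mu_0[(t-z_0)^2]$.

Assume \eqref{atoms} for $j-1$, and write $Z=z_{j-1}$ and $q=q_j$. By (M3), (B1) and \eqref{close},
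\[
\mu_j[(2t^3)^i]+\sigma_j[t^i]=B_Z[t^i]+O(T^{i+1-h_{j-1}}),\qquad i\in\mathbb N_{0:2q}.
\]
Multiply this by $\binom{2q}{i}(-2Z)^{2q-i}$ and sum over $i$. Since $h_{j-1}=2q+1$, the errors add up to $O(1)$. By (B2),
\begin{equation}\label{window}
\mu_j[(2t^3-2Z)^{2q}]+\sigma_j[(t-2Z)^{2q}]=O(Z^{q+1}).
\end{equation}
Both terms on the left are non-negative. For $t\in\mathbb N$ with $t\ne z_j$, the choice of $z_j$ gives
\[
2|t^3-Z|\ge|t^3-z_j^3|\ge z_j^2.
\]
Hence the mass of $\mu_j$ outside $z_j$ is
\[
O(Z^{q+1}z_j^{-4q})=O(Z^{1-q/3})=O(Z^{-h_j/\gamma})=O(T^{-h_j}).
\]
Together with $\mu_j[1]=1+O(T^{-H})$, this proves \eqref{atoms}.

Now put $w_c=c\cdot z$, an integer of size $O(T)$. By (M4), \eqref{polar}, \eqref{close} and \eqref{atoms},
\[
\omega_c[1]=1+O(T^{-h_s}),\qquad \omega_c[t]=w_c+O(T^{1-h_s}),\qquad \sum_c\omega_c[t^2]=\sum_cw_c^2+O(T^{2-h_s}).
\]
Expanding the squares gives $\sum_c\omega_c[(t-w_c)^2]=O(T^{2-h_s})$. Thus each $\omega_c$ has mass $O(T^{-d-1})$ outside $w_c$. From (M5), \eqref{polar} and \eqref{close}, we obtain $F(z)=O(1/T)$. From (M6) and \eqref{atoms}, we obtain $\xi_1(z)-a=O(T^{3-h_s})=O(1/T)$. Both quantities are integers, so both vanish.
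\end{proof}

\begin{mylem}\label{complete}
There are positive integers $z_*$ and $K_1$ with the following property. Let $z\in\mathbb Z^{s+1}$ satisfy
\begin{equation}\label{large}
F(z)=0,\qquad \xi_1(z)=a,\qquad z_s\ge\max\{z_*,|\xi_1(z)|,\dots,|\xi_s(z)|\},
\end{equation}
and put $T=4z_0$. Then one can compute from $z$ an exact rational solution of $\mathcal M(a,T)$ with at most $K_1$ atoms in total. All atoms lie in $[T^\gamma,T-1]$, and each measure has mass at most $T$.
\end{mylem}

\begin{proof}
For $z_*\ge2$, downward induction gives $z_j\ge z_s$ and $|z_{j-1}-z_j^3|\le z_j$. Thus $z_{j-1}/z_j^3\to1$ uniformly as $z_*\to\infty$. For a sufficiently large $z_*$, we therefore have:
\begin{itemize}
\item $T\ge T_*$;
\item all the numbers $z_j$, $3z_j$ and $c\cdot z$ lie in $[T^\gamma,T-1]$;
\item $|2z_j^3-2z_{j-1}|\le\sqrt{z_{j-1}}$, and (B3) applies to $Z=z_{j-1}$.
\end{itemize}
Set
\[
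\tau=(T-T_*)\delta_{z_0},\qquad \mu_j=\delta_{z_j},\qquad \omega_c=\delta_{c\cdot z},\qquad \sigma_j=B_{z_{j-1}}-\delta_{2z_j^3}.
\]
By (B3), $\sigma_j$ is non-negative. Equations (M1)--(M6) hold by (B1), \eqref{polar} and \eqref{large}.

The measure $\sigma_j$ enters only through its moments of orders $0,\dots,2q_j$. By Carath\'eodory's theorem for cones, we can replace it by a measure with the same moments on at most $2q_j+1$ of its atoms. A basic feasible solution of the corresponding rational linear system is such a measure. This gives $K_1=s+2+|\Lambda|+\sum_j(2q_j+1)$.
\end{proof}

\section{Limits of self-triggered controller synthesis}
We now build a plant whose state stores the moments of its past inputs, and a target that imposes the moment system.

\subsection{Constructing the plant}
Let $r-5$ be the number of unknown measures in Definition~\ref{moment}. Assign to each unknown $\mu$ its own index $j(\mu)\in\mathbb N_{5:r-1}$. Put
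\[
H'=(2H+1)/\gamma,\qquad Q(t)=(t+1)^{H+1}/(H+1).
\]
Let $D$ be the largest degree of the polynomials that appear in (G2) and (G3) below. Define $v(t)=(1,t,\dots,t^D)$, and let $v'(t)$ be its derivative. For $p=\sum_{i\le D}p_it^i$ and $w\in\mathbb R^{D+1}$, write $\ip pw=\sum_ip_iw_i$. Then $\ip p{v(t)}=p(t)$ and $\ip p{v'(t)}=p'(t)$.

Let $J$ be the Pascal matrix, with entries $J_{il}=\binom il$ for $i,l\in\mathbb N_{0:D}$, and let $e=(0,\dots,0,1)$. Then
\[
Jv(t)=v(t+1),\qquad Jv'(t)=v'(t+1),\qquad Je=e.
\]

\begin{mydef}\label{ring}
Let $n=r(D+1)$, and split $y\in\mathbb R^n$ into blocks $y^{(0)},\dots,y^{(r-1)}\in\mathbb R^{D+1}$. For a rational $\lambda\in(0,1]$, the plant $\Sigma_\lambda$ is \eqref{plant} with $A=\lambda A_1$, where
\[
A_1y=\big(Jy^{(r-1)},\,y^{(0)},\dots,y^{(r-2)}\big),\qquad b=(v(0),0,\dots,0).
\]
For $a\in\mathbb Z$ and rational $\Gamma\ge0$, the state $x(a,\Gamma)$ has the blocks
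\[
v(0),\quad -v(0),\quad 2v(0)+av'(0),\quad 2v(0)-av'(0),\quad 2v(0)-\Gamma e,\quad 2v(0),\ \dots,\ 2v(0).
\]
\end{mydef}

For $0\le j<r$, the vector $A_1^{rt+j}b$ has $v(t)$ in block $j$ and zeros elsewhere. Since $v(0),\dots,v(D)$ are linearly independent, $\Sigma_\lambda$ is controllable. Moreover $\|A\|=\lambda\|J\|$, and $A_1^r$ has only the eigenvalue $1$.

Consider a trajectory from $x(a,\Gamma)$, and put $y_k=\lambda^{-k}x_k$. Then $y_{k+1}=A_1y_k+\lambda^{-k-1}bu_k$. For a final time $k=rT$, we split the input into $r$ measures:
\begin{equation}\label{nu}
\nu_j(t)=\lambda^{-r(T-t)+j}\,u_{r(T-t)-j-1},\qquad t\in\mathbb N_{0:T-1},\ j\in\mathbb N_{0:r-1}.
\end{equation}
Each of $u_0,\dots,u_{k-1}$ occurs exactly once in \eqref{nu}, with a factor of at least $1$. The blocks of $y=y_{rT}$ are
\begin{equation}\label{blocks}
y^{(0)}=v(T)+\nu_0[v],\qquad y^{(1)}=-v(T)+\nu_1[v],\qquad y^{(j)}=2v(T)+\iota_j+\nu_j[v]\quad(j\ge2),
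\end{equation}
where $\iota_2=av'(T)$, $\iota_3=-av'(T)$, $\iota_4=-\Gamma e$, and $\iota_j=0$ for $j\ge5$.

Blocks $0$ and $1$ serve as a clock, and blocks $2$ and $3$ carry the parameter $a$. Block $4$ will charge a toll $\Gamma$. The remaining blocks store the unknown measures. We write $\bar y^{(j)}=y^{(j)}-2y^{(0)}$ and $\chi(y)=\ip1{y^{(0)}}$.

\begin{mydef}
The rational matrix $G$ has the following linear forms in $y$ as its rows.
\begin{enumerate}
\item[(G1)] $R\,\ip{t^i}{y^{(0)}+y^{(1)}}$, for $i\in\mathbb N_{0:D}$.
\item[(G2)] For each equation in (M1)--(M5), written as $\sum_\mu\mu[p_\mu]=g(T)$ with $p_\mu,g\in\mathbb Q[t]$, the form
\[
8\Big(\sum_\mu\ip{t^{H'}p_\mu}{\bar y^{(j(\mu))}}-\ip{(t+1)^Hg}{y^{(0)}}\Big).
\]
\item[(G3)] $8\big(W(y)-\ip Q{\bar y^{(2)}}\big)$ and $8\big(W(y)+\ip Q{\bar y^{(3)}}\big)$, where
\[
W(y)=\ip{t^{H'+1}}{\bar y^{(j(\mu_0))}}-\ip{t^{H'+3}}{\bar y^{(j(\mu_1))}}.
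\]
\item[(G4)] $8\,\ip{(t+1)^D}{\bar y^{(4)}}$.
\end{enumerate}
Here $R\ge8$ is an integer so large that changing each entry of $y^{(0)}$ by at most $2/R$ changes each form in (G2)--(G4) by at most $2$.
\end{mydef}

The matrix $G$ does not depend on $a$, $\Gamma$ or $\lambda$. The next two lemmas relate it to the moment system.

\begin{mylem}\label{plantsound}
Suppose that a trajectory of $\Sigma_\lambda$ from $x(a,\Gamma)$ satisfies $\|Gy_k\|_\infty\le\max\{1,\chi(y_k)\}$. Then $k=rT$ for some $T\in\mathbb N$, the system $\mathcal M(a,T)$ has an approximate solution, and
\begin{equation}\label{toll}
\nu_0[1]\le\tfrac14,\qquad \big|\nu_4[(t+1)^D]-\Gamma\big|\le\tfrac12.
\end{equation}
\end{mylem}

\begin{proof}
Write $y=y_k$ and $\theta=\max\{1,\chi(y)\}$. The first entries of the blocks of $x(a,\Gamma)$ are $1,-1,2,\dots,2$. The matrix $A_1$ rotates these entries, and the inputs can only increase them. If $r$ does not divide $k$, the first entries of $y^{(0)}$ and $y^{(1)}$ are therefore bounded below by one of the pairs $(2,1)$, $(2,2)$, $(-1,2)$. In each case their sum is at least $\theta$. This contradicts the bound on (G1) for $i=0$. Hence $k=rT$.

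By \eqref{blocks}, $\theta=1+\nu_0[1]$, and (G1) gives $R(\nu_0[t^i]+\nu_1[t^i])\le\theta$. Taking $i=0$ shows that $\theta\le2$. Thus $0\le\nu_0[t^i]\le2/R$ for all $i\le D$, and in particular $\nu_0[1]\le1/4$.

Let $\hat y$ be obtained from $y$ by replacing $y^{(0)}$ with $v(T)$. By the choice of $R$, the forms (G2)--(G4) have absolute value at most $4$ at $\hat y$. For (G4), this is the second inequality in \eqref{toll}. Define each unknown measure by
\begin{equation}\label{rescale}
\mu(t)=(T+1)^{-H}\,t^{H'}\,\nu_{j(\mu)}(t).
\end{equation}
At $\hat y$, each form in (G2) equals $8(T+1)^H$ times the error in its equation. Hence (M1)--(M5) hold with the required accuracy.

Finally, let $\Delta=(T+1)^H(\mu_0[t]-\mu_1[t^3]-a)$. Since $Q'(T)=(T+1)^H$, the two forms in (G3) equal $8(\Delta-\nu_2[Q])$ and $8(\Delta+\nu_3[Q])$ at $\hat y$. Both $\nu_2[Q]$ and $\nu_3[Q]$ are non-negative. The first form gives $\Delta\ge-1/2$, and the second gives $\Delta\le1/2$. Thus (M6) also holds with the required accuracy.
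\end{proof}

\begin{mylem}\label{plantcomplete}
Let $z$ satisfy \eqref{large}, and let $T=4z_0$. Suppose that the inputs occurring in $\nu_4$ have been chosen in $U$ with $\nu_4[(t+1)^D]=\Gamma$. Then one can compute the remaining inputs in $U$, at most $K_1$ of them nonzero, so that the trajectory from $x(a,\Gamma)$ satisfies $Gy_{rT}=0$ and $\chi(y_{rT})=1$.
\end{mylem}

\begin{proof}
Set $\nu_0=\dots=\nu_3=0$. Take the solution given by Lemma~\ref{complete}, and put $\nu_{j(\mu)}(t)=(T+1)^Ht^{-H'}\mu(t)$ on the atoms of $\mu$ and zero elsewhere. These atoms lie in $[T^\gamma,T-1]$, so
\[
\nu_{j(\mu)}(t)\le T^{2H}\,T^{-\gamma H'}\,T=1.
\]
By \eqref{nu}, the corresponding inputs lie in $U$. Since \eqref{rescale} holds and the solution is exact, \eqref{blocks} shows that all rows of $G$ vanish at $y_{rT}$ and that $\chi(y_{rT})=1$.
\end{proof}

\subsection{Main results}
Fix a rational $\lambda>0$ with $\lambda\|J\|\le1/2$, so that $\Sigma_\lambda$ is contractive. Define
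\begin{equation}\label{target}
X_F=\{x\in\mathbb R^n\mid \|Gx\|_\infty\le\chi(x),\ \|x\|_\infty\le5\},\qquad K=2K_1+3.
\end{equation}
The set $X_F$ is a rational polytope. The following theorem shows that no algorithm solves Problem~\ref{problem}.

\begin{mythm}\label{main}
Consider the controllable, contractive plant $\Sigma_\lambda$ with the target \eqref{target}. From every integer $a\ge z_*$ one can compute rational initial states $x_a^-$ and $x_a^+$ with the following properties.
\begin{enumerate}
\item[(i)] If $a\in S$, then from each of $x_a^-$ and $x_a^+$ the interior of $X_F$ can be reached with at most $K$ transmissions.
\item[(ii)] If $a\notin S$, then $N^*(x_a^-)=\infty$ and $N^*(x_a^+)>a$.
\item[(iii)] In either case, one can compute from $a$ an input sequence that steers $x_a^+$ into the interior of $X_F$.
\end{enumerate}
In particular, no algorithm separates the rational initial states with $N^*\le K$ from those with $N^*=\infty$.
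\end{mythm}

\begin{proof}
Let $z^a$ be the vector with $\xi(z^a)=(a,0,\dots,0)$ and last entry $a$. It is a zero of the second factor of $F$, and it satisfies \eqref{large}. Put
\[
T_a=4z_0^a\ge 4a,\qquad \Gamma_a=\sum_{t=0}^{T_a-1}(t+1)^D\lambda^{-r(T_a-t)+4}.
\]
Thus $\Gamma_a$ is the value of $\nu_4[(t+1)^D]$ when $T=T_a$ and all inputs in $\nu_4$ equal $1$. Define $x_a^-=x(-a,0)$ and $x_a^+=x(a,\Gamma_a)$.

We first check that every trajectory supplied by Lemma~\ref{plantcomplete}, with parameter $a$ or $-a$, ends in the interior of $X_F$. Let $k=rT$, and note that $k\ge4ra$. We have $Gx_k=0$ and $\chi(x_k)=\lambda^k>0$. The state $x_k$ is a sum of three terms. The response to $x(\pm a,0)$ has norm at most $2^{-k}(2\sqrt r+2a)\le1$. The response to the inputs has norm at most $2$. The response to $-\Gamma e$ in block $4$ has norm
\[
\lambda^k\Gamma=\lambda^k\nu_4[(t+1)^D]\le\sum_{t\ge0}(t+1)^D\lambda^{rt+4}\le\sum_{t\ge0}(\lambda\|J\|)^{t+1}\le1,
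\]
where we used $(t+1)^D\le\|J^{t+1}v(0)\|$. Hence $\|x_k\|\le4$, and all inequalities in \eqref{target} are strict.

To prove (i), let $a\in S$. By \eqref{dprm}, $P$ has integer zeros with $\xi_1=a$ and with $\xi_1=-a$. Since $z_s$ can be chosen freely, each of them gives vectors $z$ satisfying \eqref{large} with $T=4z_0$ arbitrarily large. For $x_a^-$, take $\nu_4=0$. For $x_a^+$, take $\nu_4=\Gamma_a\delta_0$. This needs one nonzero input, of size $\Gamma_a\lambda^{rT-4}$, which lies in $U$ when $T$ is large. Lemma~\ref{plantcomplete} gives a successful sequence with at most $K_1+1$ nonzero entries. It uses at most $K$ transmissions.

To prove (iii), apply Lemma~\ref{plantcomplete} to $z^a$, with all inputs in $\nu_4$ equal to $1$.

To prove (ii), let $a\notin S$, and suppose that a trajectory from $x_a^\pm$ has $x_k\in X_F$. Then $\|Gy_k\|_\infty\le\chi(y_k)$. By Lemmas~\ref{plantsound} and \ref{sound}, $k=rT$, and there is a positive integer vector $z$ with $F(z)=0$, $\xi_1(z)=\pm a$ and $T=4z_0$. By \eqref{dprm}, the second factor in \eqref{F} must vanish. For $x_a^-$ this is impossible, because $z_s>0>\xi_1(z)$. Hence $N^*(x_a^-)=\infty$.

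For $x_a^+$, we obtain $z=z^a$ and $T=T_a$. The second inequality in \eqref{toll} becomes
\[
\sum_{t=0}^{T-1}(t+1)^D\lambda^{-r(T-t)+4}\,\big(1-u_{r(T-t)-5}\big)\le\tfrac12.
\]
All terms are non-negative and all weights are at least $1$. Thus $u_{ri-5}\ge1/2$ for every $i\in\mathbb N_{1:T}$. The first inequality in \eqref{toll} gives $u_{ri-1}\le1/4$ for the same $i$. The input therefore changes in each of $T$ disjoint time intervals, and $N^*(x_a^+)\ge T_a>a$.

The last assertion follows because an algorithm that separates the two cases would decide, from $x_a^-$, whether $a\in S$ for all $a\ge z_*$.
\end{proof}

The states $x_a^+$ show that the optimization remains impossible after feasibility has been settled.

\begin{mycor}\label{approx}
Consider the plant and target of Theorem~\ref{main}, and let $\psi:\mathbb N\to\mathbb N$ be any function. No algorithm, given a rational $x_0$ and a rational input sequence that steers it into the interior of $X_F$, always returns a number $N$ with $N^*(x_0)\le N\le\psi(N^*(x_0))$. In particular, no algorithm always returns a successful sequence whose number of transmissions is within a constant factor of the optimum.
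\end{mycor}

\begin{proof}
Let $a\ge\max\{z_*,\psi(0),\dots,\psi(K)\}$. Run the algorithm on $x_a^+$ and the sequence from Theorem~\ref{main}(iii). Its answer satisfies $N\le a$ if and only if $a\in S$. This decides $S$ outside a finite set, a contradiction.
\end{proof}

Next, we turn to the question left open in \cite{source}. That method has parameters $\varepsilon\ge\eta_x>0$, $\eta_u>0$ and $M_{\max}$. It uses the state lattice $(2\eta_x/\sqrt n)\mathbb Z^n$, the inputs $U\cap2\eta_u\mathbb Z$, and hold lengths up to $M_{\max}$. The successors of a lattice point after $m$ steps are the lattice points within $L^m\varepsilon+\eta_x$ of its exact image. Here $L$ is a Lipschitz constant of the plant, which we take to be $1/2$.

A lattice point counts as safe, or as a target, if its $\varepsilon$-ball lies in $X_S$, or in $X_F$. It is winning if the controller can force a visit to a target point through safe points only. We say that the method \emph{succeeds} if $x_0$ is within $\varepsilon$ of a winning point. By \cite[Theorem~1]{source}, success yields a valid controller, so that $N^*(x_0)<\infty$. We take $X_S$ to be a rational cube, computed from $x_0$, that contains $X_F$ and the ball of radius $\|x_0\|+3$ about the origin.

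\begin{mycor}\label{symbolic}
For the plant and target of Theorem~\ref{main}, it is undecidable whether, for a given rational $x_0$, the method of \cite{source} succeeds for some parameters. No procedure finds successful rational parameters, whenever they exist, in time bounded by a computable function of the length of $x_0$.
\end{mycor}

\begin{proof}
Take $x_0=x_a^-$. If $a\notin S$, no parameters succeed. If $a\in S$, let $x_0,\dots,x_k$ be a trajectory ending in the interior of $X_F$. Choose a rational $\eta\in(0,1/8]$ such that the $8\eta$-ball about $x_k$ lies in $X_F$. Set $\varepsilon=\eta_x=\eta_u=\eta$ and $M_{\max}=1$.

Let $Y_i$ be the set of lattice points within $7\eta$ of $x_i$. By \eqref{bounded}, all these points are safe, and those of $Y_k$ are targets. From a point of $Y_i$, apply a lattice input within $2\eta$ of $u_i$. Every successor is within
\[
\tfrac72\eta+2\eta+\tfrac12\eta+\eta=7\eta
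\]
of $x_{i+1}$, so it belongs to $Y_{i+1}$. Hence all points of $Y_0$ are winning. One of them is within $\eta$ of $x_0$, and the method succeeds. This proves the first assertion.

For given rational parameters, success can be checked by finitely many comparisons of real algebraic numbers. If a procedure as in the second assertion existed, we could run it up to its time bound, check its output, and so decide $S$.
\end{proof}

The same construction settles the convex case of the problem studied in \cite{fijalkow}.

\begin{mycor}\label{point}
There are a Schur stable rational matrix $\hat A$, a rational polytope $V$ and a rational point $\hat x_F$ for which the following is undecidable. Given a rational $\hat x_0$, does some trajectory of $\hat x_{k+1}\in\hat A\hat x_k+V$ reach $\hat x_F$?
\end{mycor}

\begin{proof}
Extend the plant of Theorem~\ref{main} by two scalar states:
\[
x_{k+1}=Ax_k+bu_k-\rho_kf_k,\qquad \alpha_{k+1}=\rho_k,\qquad \zeta_{k+1}=(\alpha_k+\zeta_k)/2,
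\]
where $u_k,\rho_k\in[0,1]$ and $f_k\in X_F$. The extended matrix is Schur stable. The control set $V=\{(bu-\rho f,\rho,0)\}$ is the Minkowski sum of a segment and a pyramid, so it is a polytope.

Start at $(x_a^-,0,0)$ and let $\hat x_F=(0,1,0)$. The conditions $\zeta_k=0$ and $\alpha_k=1$ hold exactly when $\rho_0=\dots=\rho_{k-2}=0$ and $\rho_{k-1}=1$. In that case, $x_k=0$ means that the original plant is at $f_{k-1}\in X_F$ at time $k$. By Theorem~\ref{main}, whose successful trajectories have $k\ge1$, the point $\hat x_F$ is reachable if and only if $a\in S$.
\end{proof}

Finally, if stability is given up, a fixed tolerance does not restore decidability.

\begin{mythm}\label{gap}
Consider the controllable plant $\Sigma_1$, whose eigenvalues are roots of unity, with output $Gx$ and no state constraint. Let $a\ge1$ be an integer and $x_0=x(-a,0)$. If $a\in S$, then the output can be steered to zero with at most $K$ transmissions. If $a\notin S$, then $\|Gx_k\|_\infty>1$ for every input sequence and every $k$.
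\end{mythm}

\begin{proof}
Here $y_k=x_k$. If $a\in S$, choose $z$ satisfying \eqref{large} with $\xi_1(z)=-a$, and apply Lemma~\ref{plantcomplete} with $\nu_4=0$. Conversely, suppose that $\|Gx_k\|_\infty\le1$. Lemmas~\ref{plantsound} and \ref{sound} give a positive zero $z$ of $F$ with $\xi_1(z)=-a$. The second factor of $F$ is positive at $z$, so $P(\xi(z))=0$ and $a\in S$.
\end{proof}

\begin{myrem}[On tolerances]\normalfont
Theorem~\ref{gap} has no counterpart for contractive plants. For $k\ge l$, applying the last $l$ inputs directly to $x_0$ gives a state within $2^{-l}(2\|x_0\|+2)$ of $x_k$. Finitely many linear programs therefore distinguish a reachable polytope from one that all trajectories miss by a given distance. The obstruction in Theorem~\ref{main} is that a positive clearance may exist without any computable lower bound on its size.
\end{myrem}

\begin{myrem}[On the assumptions]\normalfont
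The input constraint is essential for Theorem~\ref{main}, since for $U=\mathbb R$ controllability gives $N^*\le n$. The position of the interval is not: moving the origin to the equilibrium for $u=1/2$ makes $U$ symmetric. After this shift, the control set has the origin in its relative interior, $A$ is Schur stable, and $A^r$ has real spectrum. Under these conditions, reachability \emph{from the origin} is decidable \cite{fijalkow}. Theorem~\ref{main} shows that this does not extend to arbitrary initial states and polytopic targets.
\end{myrem}

\section{Illustrative example}
The plant of Definition~\ref{ring} is too large to display, but a ten-dimensional example shows how convex constraints can impose integrality. Let $D=4$ and consider
\[
y_{k+1}=Jy_k,\qquad w_{k+1}=Jw_k+v(0)u_k,\qquad y_0=v(0),\quad w_0=0,\quad u_k\in[0,1].
\]
At time $T$, we have $y_T=v(T)$ and $w_T=\nu[v]$, where $\nu(t)=u_{T-1-t}$. Let the target be the subspace
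\[
\ip{(61t^2)^i}{w}=\ip{(t^2+1)^i}{y},\qquad i=0,1,2.
\]
These equations imply $\nu[1]=1$ and $\nu[(61t^2-T^2-1)^2]=0$. Hence the target is reached at time $T$ exactly when $\nu=\delta_l$ and $T^2-61l^2=-1$.

The least positive solution of this Pell equation is $(T,l)=(29718,3805)$. No controller reaches the target before time $29718$, however often it communicates. At that time three transmissions suffice: hold $u=0$ for $25912$ steps, $u=1$ for one step, and $u=0$ for $3805$ steps.

In this example, the zero-variance condition restricts $(T,l)$ to a curve. Equations (M3) force concentration while leaving the remainders $\xi_j$ free, which is what allows an arbitrary Diophantine equation.

\section{Conclusions and future work}
We showed that, for one contractive single-input linear plant with convex constraints, the least number of transmissions can be neither computed nor approximated within a constant factor. Deciding whether it is finite is impossible as well. Hence no rule with a computable time bound selects suitable quantization parameters whenever they exist. A general guarantee for symbolic self-triggered design must use further information, such as a deadline or a robustness margin. It remains open how small the dimension and $K$ can be made. Our construction also uses the free final time in an essential way, so it does not settle pure safety specifications with convex constraints.

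\begin{thebibliography}{99}
\bibitem{heemels} W.~P.~M.~H. Heemels, K.~H. Johansson and P.~Tabuada, ``An introduction to event-triggered and self-triggered control,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2012.
\bibitem{brunner} F.~D. Brunner, W.~P.~M.~H. Heemels and F.~Allg\"ower, ``Event-triggered and self-triggered control for linear systems based on reachable sets,'' \emph{Automatica}, vol.~101, 2019.
\bibitem{plans} K.~Hashimoto and D.~V. Dimarogonas, ``Synthesizing communication plans for reachability and safety specifications,'' \emph{IEEE Trans. Automatic Control}, vol.~65, 2020.
\bibitem{source} K.~Hashimoto, A.~Saoud, M.~Kishida, T.~Ushio and D.~V. Dimarogonas, ``A symbolic approach to the self-triggered design for networked control systems,'' \emph{IEEE Control Systems Letters}, vol.~3, 2019. arXiv:1908.04750.
\bibitem{liu} J.~Liu, ``Robust abstractions for control synthesis: Completeness via robustness for linear-time properties,'' in \emph{Proc. Hybrid Systems: Computation and Control}, 2017.
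\bibitem{reissig} G.~Reissig and M.~Rungger, ``Symbolic optimal control,'' \emph{IEEE Trans. Automatic Control}, vol.~64, 2019.
\bibitem{blondel} V.~D. Blondel and J.~N. Tsitsiklis, ``A survey of computational complexity results in systems and control,'' \emph{Automatica}, vol.~36, 2000.
\bibitem{fijalkow} N.~Fijalkow, J.~Ouaknine, A.~Pouly, J.~Sousa-Pinto and J.~Worrell, ``On the decidability of reachability in linear time-invariant systems,'' in \emph{Proc. Hybrid Systems: Computation and Control}, 2019.
\bibitem{bell} P.~Bell, V.~Halava, T.~Harju, J.~Karhum\"aki and I.~Potapov, ``Matrix equations and Hilbert's tenth problem,'' \emph{Int. J. Algebra and Computation}, vol.~18, 2008.
\bibitem{prekopa} A.~Pr\'ekopa, ``The discrete moment problem and linear programming,'' \emph{Discrete Applied Mathematics}, vol.~27, 1990.
\bibitem{matiyasevich} Yu.~V. Matiyasevich, \emph{Hilbert's Tenth Problem}. MIT Press, 1993.
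\end{thebibliography}
\end{document}
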